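# Sharp Score Thresholds and Nonlinear Widths for the Hidden Mass of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention history whose values all coincide has constant output, yet its partition mass decides how it competes with later tokens. He and Yu proved that $L$ such tokens can require $L$ continuous coordinates at constant error when the key dimension $d$ is at least $L$. We prove that all $Ld$ key coordinates are required in every dimension $d\ge2$, at every error below the value bound, and after a single appended token. This happens once the product $\rho$ of the query and key radii exceeds a constant multiple of $\min\{d,\log L\}L^{2/(d-1)}$. Below a smaller constant multiple, a continuous encoder needs only an arbitrarily small fraction of those coordinates. Both constants are independent of $L$ and $d$. In each fixed dimension $d\ge2$ we also determine the order of the width for every length and all large $\rho$, with no logarithmic gap. In dimension one the width is $O(\log L)$ at every $\rho$.

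## I. Introduction

A compressed key–value cache must remain accurate after the context has grown. New tokens are weighed against the total mass of the old ones, so the cache must retain information that no present output displays. This paper asks: *how much of the key array is needed to preserve that information, and at what score scale does it become incompressible?*

For a query $q$ in the Euclidean unit ball $B\subset\mathbb R^d$, a head with keys $|k_j|\le\rho$ and values $|v_j|\le M$ returns $N(q)/D(q)$, where

$$N(q)=\sum_{j=1}^L v_je^{q\cdot k_j},\qquad D(q)=\sum_{j=1}^L e^{q\cdot k_j}.$$

We call $\rho$ the *score budget*. If every value equals $M$, the output is constant and $D$ is hidden. Let $r(L,d,\rho)$ be the least number of continuous coordinates that preserves all such histories to error $\varepsilon<M$ under common continuations.

He and Yu [1, Thm. 15] place the keys on orthogonal axes and obtain a family of width $L$ for $d\ge L$ and $\rho=\log L+O(1)$. With $O(L)$ physical tokens appended, their bound holds at $8/9$ of the error threshold. For $d<L$ their constant-error bound is only $d$, and they leave non-orthogonal keys as an open problem. The full count $Ld$ was known at zero error [2].

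**Primary results and supporting tools.** Put

$$\rho_*(L,d)=\min\{d,\log L\}\,L^{2/(d-1)},\qquad V=\rho^{(d-1)/2}.$$

- **Primary results.** (i) For all $L,d\ge2$ and $\eta>0$,
$$\rho\ge C\rho_*\ \Longrightarrow\ r\ge Ld,\qquad\quad \rho\le c_\eta\rho_*\ \Longrightarrow\ r\le\eta Ld,$$
with constants independent of $L$ and $d$ (Theorem 12). One appended token witnesses the lower bound. If $L$ and $d/\log L$ tend to infinity, the budget $(1+o(1))\log L$ suffices for it (Theorem 3). (ii) For fixed $d\ge2$, large $\rho$ and every $L$ (Theorem 13),
$$r\asymp\min\Bigl\{L,\ V\sqrt{\min\{\rho,\log(2+L/V)\}}\Bigr\}.$$
- **Supporting results.** The lower bound extends to variable values and to sessions with shared keys (Corollary 4). The upper bounds rest on a volume estimate for log-partition functions and on nets that vary continuously with the history (Section IV). Proposition 14 treats $d=1$.

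**Scope and attribution.** The model and the antipodal method come from [1], which builds on [3]. We use the whole query ball, whereas [1] needs only $L$ probes. More queries are unavoidable, since $L$ probes are served by $L$ coordinates. Classical tools are named where they enter, and Section VI compares earlier results.

| Symbol | Meaning |
|---|---|
| $\delta,\ a$ | $\delta=\varepsilon/M\in(0,1)$ and $a=2+\log\frac{1+\delta}{1-\delta}$ |
| $c,\ C$ | Positive constants depending at most on $\delta$ |
| $A$ | A factor at most $\exp(Cd^C)$, with $C$ absolute |
| $K^\circ,\ h_K$ | Polar and support function of a convex body $K$ |

The values of $c$, $C$ and $A$ may change between occurrences.

## II. States, Continuation Tests, and Widths

A *state* is a pair $S=(N,D)$ of continuous functions on $B$ with $D>0$ and $|N|\le MD$. A suffix of mass $t\ge0$ and mean value $|g|\le M$ produces the output

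$$H_{t,g}(S;q)=\frac{N(q)+tg}{D(q)+t}.$$

We use three distances. Each is the supremum of $|H_{t,g}(S;q)-H_{t,g}(S';q)|$ over $q\in B$ and a class of suffixes.

1. The *relaxed* distance of [1] allows every $(t,g)$.
2. The *physical* distance of [1] allows any number of copies of the token $(0,-M)$.
3. The *one-token* distance allows a single token $(k,-M)$ with $|k|\le\rho$.

**Definition 1 (Width).** The width of a family $\mathcal F$ of states is the least $r$ admitting a continuous encoder $\mathcal F\to\mathbb R^r$ and an arbitrary state-valued decoder with error at most $\varepsilon$. Let $\mathcal H$ be the family of states $(MD,D)$ generated by $L$ unit-weight keys in $\rho B$. Then $r(L,d,\rho)$ is its width in the relaxed distance.

Distinct exponentials are linearly independent, so $D$ determines the multiset of keys. All three distances allow the token $(0,-M)$, which reveals $D$. By compactness, each gives $\mathcal H$ the topology of unordered key tuples. Encoders on $\mathcal H$ are therefore the continuous symmetric functions of the keys. An injective one exists with $2Ld+1$ coordinates [4], so

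$$r(L,d,\rho)\le2Ld+1.\tag{1}$$

**Lemma 1 (Reduction to partition masses).**

1. If any two states of $\mathcal H$ with the same code satisfy $|\log D-\log D'|\le\delta$ on $B$, then some decoder has error at most $\varepsilon$.
2. Let $X$ be the unit ball of a norm on $\mathbb R^n$, and let $x\mapsto S_x\in\mathcal H$ be continuous on $X$. Suppose each antipodal pair on $\partial X$ can be ordered as $x,-x$ so that
$$D_x(q)\ge e^at/4,\qquad D_{-x}(q)\le4e^{-a}t$$
for some $q\in B$ and some allowed mass $t>0$. Then $\{S_x\}$ has width at least $n$.

*Proof.* For (1), decode to any state having the given code. On $\mathcal H$ we have $H_{t,g}=g+(M-g)D/(D+t)$, whose derivative in $\log D$ lies in $[0,M/2]$.

For (2), an encoder into fewer than $n$ dimensions identifies an antipodal pair, by Borsuk–Ulam. Since $H_{t,-M}=M\tanh(\frac12\log(D/t))$ and $\log4<2$, one output exceeds $\varepsilon$ and the other is below $-\varepsilon$. No decoded state is within $\varepsilon$ of both. ∎

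## III. Hidden-Mass Lower Bounds

### A. Non-Orthogonal Key Cells

For $d\ge2$ there are $L$ unit vectors in $\mathbb R^d$ at mutual distance at least $\theta=L^{-1/(d-1)}$. Indeed, a maximal $\theta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\theta^{-(d-1)}$ points, and lifting it to a hemisphere does not decrease distances.

In any $\theta$-separated set, at most $(2n+3)^d$ points lie within $(n+1)\theta$ of a given point $u_j$. Hence

$$\sum_{i\ne j}e^{-2d|u_i-u_j|^2/\theta^2}\le\sum_{n\ge1}\bigl((2n+3)e^{-2n^2}\bigr)^d<1.\tag{2}$$

We let each key range over a $d$-dimensional ellipsoid. Small tilts of the query will read its tangential coordinates.

**Lemma 2 (Separately readable cells).** Let $u_1,\dots,u_L$ be $\theta$-separated unit vectors, $L\ge2$. Let $0<\gamma\le1/4$ and $h=\min\{\log L,2d\}$, and assume

$$\rho\ge\theta^{-2}\bigl(2(1+5\gamma)h+14a/\gamma\bigr).\tag{3}$$

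There are $R\in(0,\rho]$ and injective affine maps $k_j:B\to\rho B$ with the following property. For every $j$ and every $w\perp u_j$ with $|w|\le1$, some $q\in B$ satisfies, for all $x\in B^L$,

$$q\cdot k_j(x_j)=R+a(u_j+w)\cdot x_j,\qquad \sum_{i\ne j}e^{q\cdot k_i(x_i)}\le e^{R-2a}.\tag{4}$$

*Proof.* Put $\beta=\gamma\theta\le1/2$ and $\kappa=\sqrt{1+\beta^2}\le1+2\gamma^2$. Define

$$R=\frac{h+2a+2a/\gamma}{(1/2-\gamma)\theta^2},\qquad \Lambda_j=u_ju_j^\top+\frac{I-u_ju_j^\top}{\beta},\qquad k_j(x_j)=\kappa(Ru_j+a\Lambda_jx_j).$$

The key norms are at most

$$\kappa(R+a/\beta)\le\frac{1+2\gamma^2}{\theta^2}\Bigl(\frac{2h}{1-2\gamma}+\frac{12a}\gamma\Bigr)\le\rho,$$

because $(1+2\gamma^2)/(1-2\gamma)\le1+5\gamma$.

Take $p=u_j+\beta w$ and $q=p/\kappa$. Then $\Lambda_jp=u_j+w$, which gives the first part of (4). For $i\ne j$, write $s=|u_i-u_j|\ge\theta$. Then

$$p\cdot u_i\le1-s^2/2+\beta s\le1-(1/2-\gamma)s^2,$$

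$$|\Lambda_ip|\le|p|+|p-u_i|/\beta\le3+s/\beta\le2s^2/(\gamma\theta^2).$$

Thus $q\cdot k_i(x_i)\le R-(h+2a)s^2/\theta^2$. Now sum over $i$, using the number of terms if $h=\log L$ and (2) if $h=2d$. ∎

### B. Full Key Dimension

**Theorem 3 (Every key coordinate is needed).** Let $L,d\ge2$ and $\rho\ge(10+81a)\rho_*(L,d)$. Then $\mathcal H$ contains a family whose width is exactly $Ld$ in each of the three distances. If $L\to\infty$ and $d/\log L\to\infty$, a budget $\rho=(1+o(1))\log L$ suffices.

*Proof.* *Budgets.* The first budget satisfies (3) with $\gamma=1/4$ and $\theta=L^{-1/(d-1)}$. For the second, take normalized random sign vectors. Hoeffding's inequality and a union bound give $\theta^2=2-4\sqrt{(\log L)/d}$. Use $\gamma=(\log L)^{-1/2}$.

*Lower bound.* Let $S_x$, $x\in B^L$, have keys $k_j(x_j)$. On the boundary of $B^L$, some $|x_j|=1$. After changing the sign of $x$, assume $u_j\cdot x_j\ge0$. Let $w$ be the unit direction of the component of $x_j$ orthogonal to $u_j$, or $0$ if that component vanishes. Then $(u_j+w)\cdot x_j\ge1$, and (4) gives

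$$D_x(q)\ge e^{R+a},\qquad D_{-x}(q)\le2e^{R-a}.\tag{5}$$

The single token $(k_j(0),-M)$ has mass $e^R$, and zero-key tokens realize the mass $\lceil e^R\rceil\le2e^R$. Lemma 1(2) applies to either choice.

*Upper bound.* By (4) with $w=0$, the cells $k_j(B)$ are disjoint. So $x\mapsto S_x$ is injective, and its inverse is a continuous exact encoder. ∎

The lower bound uses only continuity in the ordered keys. Among encoders allowed to see token order, the raw key array is therefore exactly optimal over all histories generating $\mathcal H$.

**Corollary 4 (Extensions).**

1. *Smaller budgets.* If $2\le L'\le L$ and $\rho$ meets the budget of Theorem 3 for $L'$, then $r(L,d,\rho)\ge L'd$.
2. *One zero-key token.* If $d\ge3$ and $\rho\ge C\rho_*(L,d-1)$, a single copy of $(0,-M)$ forces width at least $L(d-1)$.
3. *Variable values.* Let values range over the radius-$M$ ball of a norm on $\mathbb R^{d_v}$. If $\varepsilon<M/2$ and $\rho\ge C\rho_*(L,d)$, the relaxed width is at least $L(d+d_v)$.
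4. *Shared keys.* In the family of Theorem 3, let $n$ sessions share $s$ keys and have $p=L-s$ private keys each. Under worst-session error, the joint width is $(s+np)d$. Separate encodings need $n(s+p)d$ coordinates.

*Proof.* (1) Repeat each of $L'$ keys $b$ or $b+1$ times, where $b=\lfloor L/L'\rfloor$. By (5), Lemma 1(2) applies with $t=be^R$.

(2) Build the family in dimension $d-1$ with budget $\rho'=\rho/2$. Replace keys by $\sqrt2(k,\rho')$ and queries by $(q,-R/\rho')/\sqrt2$. Every score drops by $R$, so the mass $t=1$ works.

(3) Lemma 2 holds for any $a>0$, so enlarge $a$ until $8e^{-a}<1-2\delta$. Apply Borsuk–Ulam to all pairs $(x_j,v_j)$, negating both entries. If some $\|v_j\|=M$, take $w=0$ in (4). The two present outputs are within $2Me^{-a}$ of $\pm v_j$.

Otherwise some $|x_j|=1$. Use the sign and query of (5), and append $(k_j(0),g)$ with $\|g\|=M$ and $\|g-v_j\|\ge M$. The outputs are within $4Me^{-a}$ of $v_j$ and of $g$, respectively. In both cases the gap exceeds $2\varepsilon$.

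(4) The joint parameter space is $B^{s+np}$. At a boundary point, (5) holds in some session. Storing the parameters attains the resulting bound. ∎

At the parameters of [1], namely $d\ge L$ and $\rho=\log L+O(1)$, part (1) raises the lower bound from $L$ to $L^{1-o(1)}d$.

### C. Radial Layers

When tokens outnumber the available directions, repeated keys make several radii visible in each direction. Gaussian multiplicities were used for a related rank bound in [5].

**Theorem 5 (Layered lower bound).** Fix $d\ge2$. For $\rho\ge\rho_0(d,\delta)$ and every $L\ge2$, the relaxed and physical widths of $\mathcal H$ are at least

$$c(d,\delta)\min\Bigl\{L,\ V\sqrt{\min\{\rho,\log(2+L/V)\}}\Bigr\}.$$

*Proof.* *Construction.* Put $\lambda=\log\lceil e^{3a+2d+2}\rceil$, $\rho_0=20\lambda$, and

$$I=\min\bigl\{L,\lfloor(\rho/(8\lambda))^{(d-1)/2}\rfloor\bigr\},\qquad J=\max\Bigl\{1,\Bigl\lfloor\sqrt{\tfrac{\min\{\rho,\log(L/I)\}}{20\lambda}}\Bigr\rfloor\Bigr\}.$$

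The product $IJ$ has at least the claimed order, so it suffices to force width $IJ$.

Choose $\theta$-separated unit vectors $u_1,\dots,u_I$ with $\theta=I^{-1/(d-1)}$, and put $R=4\lambda/\theta^2\le\rho/2$. For $i\le I$ and $J<j\le2J$, take $e^{\lambda(4J^2-j^2)}$ copies of the key

$$(R+4\lambda Jj+2ax_{ij})u_i,\qquad x_{ij}\in[-1,1].$$

The multiplicities are integers, and the norms lie in $[R,\rho]$. The number $L_0$ of tokens equals $I$ if $J=1$, and is always at most $Ie^{4\lambda J^2}$. Hence $L_0\le L$. Repeat the configuration $b=\lfloor L/L_0\rfloor$ times, and pad it to length $L$ with fewer than $L_0$ zero keys.

*Separation.* Query at $q=ju_i/(2J)$, and set $\Gamma=jR/(2J)+\lambda(4J^2+j^2)$. In one copy of the configuration, group $(i,j)$ has log-mass $\Gamma+ajx_{ij}/J$. Any group $(i',j')$ has log-mass at most

$$\Gamma+2a-\lambda\bigl[(j-j')^2+|u_i-u_{i'}|^2/\theta^2\bigr].$$

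The bracket is at least $1$ for the other groups. By (2), their total mass is at most $4e^{\Gamma+2a-\lambda+2d}\le e^{\Gamma-a}$. The padding also has mass at most $e^{\Gamma-a}$, since $\log I\le R/2$ and $\Gamma\ge R/2+5\lambda J^2$.

If $x_{ij}=1$, then $D_x(q)\ge be^{\Gamma+a}$ and $D_{-x}(q)\le3be^{\Gamma-a}$. Apply Lemma 1(2) on $[-1,1]^{IJ}$ with $t=\lceil be^\Gamma\rceil$. ∎

## IV. Continuous Encoders

We cover the query ball by cells on which a Taylor polynomial captures $D$. The cells depend on the history, so we must both count them and select them continuously. In Sections IV-A to IV-C, assume $2\le d\le\rho$.

We use three classical facts about convex bodies [6]:

- John's ellipsoid theorem, with factor $d$ in general and $\sqrt d$ for symmetric bodies.
- The Rogers–Shephard inequality $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.
- A nonnegative affine function on $K$ is at most $d+1$ times its value at the centroid.

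### A. Local Geometry of the Log-Partition Function

On $\mathbb R^d$, put

$$f=\log D,\qquad F(q)=f(q)+d|q|,\qquad P=\operatorname{conv}\{k_j\}+dB\subset2\rho B.$$

Since $h_P\le F\le h_P+\log L$, the Legendre transform $F^*$ lies in $[-\log L,0]$ on $P$ and is infinite elsewhere. Define

$$\Delta(q,k)=F(q)+F^*(k)-q\cdot k\ge0,\qquad K_b(q)=\{k:\Delta(q,k)\le b\},$$

$$\|z\|_q=\frac1d\max_{k,k'\in K_d(q)}z\cdot(k-k'),\qquad \omega(q)=\int e^{-\Delta(q,k)}\,dk.$$

The cells will be balls of the norm $\|\cdot\|_q$, and $\omega$ will measure their density. Let $\pi_q$ be the probability density $e^{-\Delta(q,\cdot)}/\omega(q)$, and let $m(q)$ be its mean. The function

$$\widetilde F(q)=\log\int_Pe^{q\cdot k-F^*(k)}\,dk$$

is smooth and strictly convex, with gradient $m(q)$ and Hessian $\operatorname{Cov}\pi_q$.

These objects are continuous in the history. Convergence of the keys gives locally uniform convergence of $F$, hence epi-convergence of $F^*$ [7, Chs. 7 and 11]. It follows that $F^*$ converges pointwise off $\partial P$ and locally uniformly inside $P$. Bounded sublevel sets above the minimum converge in Hausdorff distance, and the integrals converge by domination.

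Finally, define the score gaps $g_j(q)=\max_iq\cdot k_i-q\cdot k_j$. The *level* $\ell(q)$ is the largest integer $t\ge0$ for which at least $e^{t/4}$ indices satisfy $g_j(q)\le t$.

**Lemma 6 (Local estimates).**

1. If $\|z\|_q\le1$, then $f(q+z)-f(q)-z\cdot\nabla f(q)\le d$. If $\|z\|_q\le1/2$, the norms at $q$ and $q+z$ agree within a factor $2$, and the volumes of $K_d$ agree within a factor $2^d$.
2. Always $\|z\|_q\le4\rho|z|/d$. If $|q|\le2$, then $\|z\|_q\ge|z|/2$.
3. We have $e^{-d}\operatorname{vol}K_d(q)\le\omega(q)\le2\operatorname{vol}K_d(q)$ and $\Delta(q,m(q))\le2d$.
4. For bounded Borel $Y$, $\int_Y\omega\le A\sqrt{\operatorname{vol}Y\cdot\operatorname{vol}m(Y)}$.
5. If $k\in K_b(q)$, then $0\le h_P(q)-q\cdot k\le2b+\ell(q)/2+4$. In particular, $\|q\|_q\le\ell(q)+4$.

*Proof.* Fix $k_0\in\partial F(q)$, so that $\Delta(q,k_0)=0$. Convexity gives

$$K_b(q)-k_0\subset(b/d)\bigl(K_d(q)-k_0\bigr)\qquad(b\ge d).\tag{6}$$

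(1) By (6), $|z\cdot(k-k_0)|\le\|z\|_q\max\{d,\Delta(q,k)\}$ on $P$. For $\|z\|_q\le1$ this yields

$$0\le\xi:=F(q+z)-F(q)-z\cdot k_0=\max_k\{z\cdot(k-k_0)-\Delta(q,k)\}\le d\|z\|_q.$$

The corresponding remainder for $f$ is no larger, because $F-f$ is convex. Next,

$$\Delta(q+z,k)=\Delta(q,k)+\xi-z\cdot(k-k_0).\tag{7}$$

For $\|z\|_q\le1/2$, this gives $K_d(q)\subset K_{2d}(q+z)$ and $K_d(q+z)\subset K_{2d}(q)$. Apply (6).

(2) The upper bound follows from $P\subset2\rho B$. For $|y|\le d$ we have $F^*(\nabla f(q)+y)\le f^*(\nabla f(q))$, so $\Delta(q,\nabla f(q)+y)\le2d|q|$. Thus $K_{4d}(q)$ contains a ball of radius $d$, and (6) gives the lower bound.

(3) The first claim follows from (6) and $\omega=\int_0^\infty e^{-b}\operatorname{vol}K_b\,db$. For the second, $\Delta(q,(k+k_0)/2)\le\Delta(q,k)/2$ implies $\mathbb E_{\pi_q}e^{\Delta/2}\le2^d$. Apply Jensen's inequality.

(4) We use the log-Laplace change of variables, as in Klartag [8]. The entropy of $\pi_q$ is at least $\log\omega(q)$, and at most that of a Gaussian with the same covariance. Hence $\omega^2\le(2\pi e)^d\det\nabla m$. Since $m$ is injective, $\int_Y\omega^2\le(2\pi e)^d\operatorname{vol}m(Y)$. Apply Cauchy–Schwarz.

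(5) For each integer $t\ge1$, fewer than $e^{(t+\ell(q))/4}$ gaps are at most $t$. Therefore

$$\sum_je^{-g_j(q)/2}\le\sum_{t\ge1}e^{(t+\ell(q))/4-(t-1)/2}\le e^{\ell(q)/4+2},$$

that is, $F(q/2)\le h_P(q)/2+\ell(q)/4+2$. Insert $F(q)\ge h_P(q)$ and $F^*(k)\ge q\cdot k/2-F(q/2)$ into $\Delta(q,k)\le b$. ∎

### B. Counting Cells

**Lemma 7 (Volume by level).** For every integer $t_0\ge1$,

$$\int_{4B}\omega\le AV\sqrt\rho,\qquad \int_{4B\cap\{\ell\le t_0\}}\omega\le AV\sqrt{t_0},\qquad \int_{4B\cap\{\ell\ge t_0\}}\omega\le A(V+L)e^{-t_0/(100d)}.$$

*Proof.* The first bound is Lemma 6(4) with $m(4B)\subset2\rho B$. For the others, split $4B\setminus\{0\}$ into annuli $s/2<|q|\le s$, where $s=4,2,1,\dots$. Put $V_s=(s\rho)^{(d-1)/2}$.

*Step 1 (Bounded level).* Let $Y$ be a Borel subset of one annulus on which $\ell\le t$, with $t\ge1$. By Lemma 6(3) and (5), $m(Y)$ lies in $P$ within distance $At/s$ of $\partial P$. The surface area of $P$ is at most $A\rho^{d-1}$, so Lemma 6(4) gives

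$$\int_Y\omega\le AV_s\sqrt{t\operatorname{vol}(Y)/s^d}.\tag{8}$$

Summing over $s$ proves the second bound.

*Step 2 (Small caps).* Now let $Y$ be the part of the annulus where $\ell=t\ge1$. Each of its points lies in at least $e^{t/4}$ of the convex bodies

$$U_j=\{q:|q|\le s,\ g_j(q)\le t\}.$$

Call $U_j$ *large* if its volume is at least $s^de^{t/8}/L$. Counting incidences shows that the part of $Y$ outside all large caps has volume at most $s^de^{-t/8}$.

*Step 3 (Large caps).* This step follows the cap-covering method of Bárány and Larman [9]. The *core* of a cap is its half-size copy about its centroid. Select a maximal family of large caps with disjoint cores. Their volumes sum to at most $As^d$, so there are at most $ALe^{-t/8}$ of them.

The core of any large $U_j$ meets a selected $U_i$ at some point $z$. On $U_j$, the affine function $t+g_i-g_j$ is at least $g_i\ge0$. It is at most $2t$ at $z$, hence at most $4t$ at the centroid. So it is at most $\kappa t$ throughout $U_j$, where $\kappa=4(d+1)$. Since $g_i$ is positively homogeneous, $U_j\subset\kappa U_i$.

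*Step 4 (Interiors and rims).* For selected $i$, let $W=\kappa U_i$ have John ellipsoid $y+E$, where $E=-E$. Put $v=e^{-t/(16d)}$ and $W'=y+(1-v)(W-y)$. The rims $W\setminus W'$ have total volume at most $Avs^d$.

If $q\in Y\cap W'$, then $q+vE\subset W$. For $z\in vE$ and $k\in K_d(q)$,

$$(q+z)\cdot(k-k_i)\le g_i(q+z)+d|q+z|\le At.$$

Lemma 6(5) gives $q\cdot(k-k_i)\ge-At$. Thus $K_d(q)\subset k_i+(At/v)E^\circ$. Since $\operatorname{vol}W\cdot\operatorname{vol}E^\circ\le A$, we get $\int_{Y\cap W'}\omega\le A(t/v)^d$.

Applying (8) to the rest of $Y$,

$$\int_Y\omega\le ALt^de^{-t/16}+AV_s\sqrt t\,e^{-t/(32d)}\le A(V+L)e^{-t/(40d)}.$$

Also $\int_Y\omega\le AV_s\sqrt t$. The geometric mean of these two bounds is at most $As^{1/4}(V+L)e^{-t/(100d)}$. Sum over $s$ and over $t\ge t_0$. ∎

### C. Selecting Cells Continuously

**Definition 2 (Continuous net).** A continuous net is a finite list of points $y_i(S)\in\mathbb R^d$ and weights $w_i(S)\ge0$, all continuous on $\mathcal H$. A point is *active* if its weight is positive. The *size* is the largest number of active points for one history. The net *covers* $q$ for $S$ if an active point satisfies $\|q-y_i\|_q\le1/4$.

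**Lemma 8 (From nets to codes).** If a continuous net of size $n$ covers $B$ for every history, then $r(L,d,\rho)\le C^dn$.

*Proof.* Let $p$ be the least odd integer with $p\ge2d+\log_2(4/\delta)$. Concatenate the blocks

$$w_i\cdot\bigl(1,\ y_i,\ (\partial^\alpha D(y_i))_{|\alpha|\le p}\bigr).$$

This vector is continuous and has at most $b\le C^dn$ nonzero entries. Multiply it by a Vandermonde matrix with $2b$ rows and distinct nodes, which is injective on such vectors. Histories with equal codes then share their active points and the listed derivatives.

Let the active point $y$ cover $q$ for the first history, and put $z=q-y$. Then $\|z\|_y\le1/2$. Draw a key $k$ from that history's softmax distribution at $y$, and set $X=z\cdot(k-\nabla f(y))$. We have

$$D(q)=D(y)e^{z\cdot\nabla f(y)}\,\mathbb Ee^X,\qquad \mathbb Ee^X\ge1,\qquad \mathbb Ee^{\pm2X}\le e^d,$$

the last by Lemma 6(1). Let $\mu=\sum_{i\le p}\mathbb EX^i/i!$. Then

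$$\mathbb Ee^X-\mu\le2^{-p}\,\mathbb Ee^{2|X|}\le\delta/2.$$

The second history has the same prefactor and the same $\mu$. An odd-degree Taylor polynomial of the exponential is a global lower bound for it. Hence $D'(q)\ge(1-\delta/2)D(q)\ge e^{-\delta}D(q)$. Exchange the two histories and apply Lemma 1(1). ∎

The first net has the right dependence on $L$ and $\rho$, at the cost of a factor $A$.

**Lemma 9 (Ellipsoid net).** For $h\ge0$, there is a continuous net that covers $\{q\in B:\|q\|_q\ge h\}$ for every history and has size at most

$$A\sup_{S\in\mathcal H}\int_{\{q\in4B:\ \|q\|_q\ge h/4-1\}}\omega.$$

*Proof.* *A fixed dictionary.* Call invertible affine maps $T,T'$ *close* if both $T^{-1}T'$ and $T'^{-1}T$ move each point of $B$ by at most $1/4$. Fix a maximal family $\mathcal T$ with no two members close.

Given an invertible affine $T_0$ and $\lambda\ge1$, consider those $T\in\mathcal T$ for which $T_0^{-1}T$ has singular values in $[1/\lambda,\lambda]$ and translation at most $\lambda$. The maps $T_0^{-1}T$ are $1/(4\lambda)$-separated in the supremum norm on $B$. By volume, their number is at most

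$$(1+16\lambda^2)^{d^2+d}.\tag{9}$$

*Weights.* For $T(z)=y+\Lambda z$ in $\mathcal T$, activate $y$ exactly when

$$|y|<2,\qquad \|y\|_y>h/2-1,\qquad \frac1{24\sqrt d}<\|\Lambda z\|_y<\frac12\quad\text{for all }|z|=1.$$

The positive part of the smallest slack is a continuous weight. By Lemma 6(2) and (9), only finitely many $T$ are ever active.

*Covering.* John's theorem gives $T_q(z)=q+\Lambda_qz$ with $|z|/(6\sqrt d)\le\|\Lambda_qz\|_q\le|z|/6$. Some $T\in\mathcal T$ is close to $T_q$. Its center satisfies $\|y-q\|_q\le1/24$. By Lemma 6(1),

$$\frac1{16\sqrt d}\le\|\Lambda z\|_y\le\frac5{12}\quad(|z|=1),\qquad \|y\|_y\ge\tfrac12\bigl(\|q\|_q-\tfrac1{24}\bigr).$$

If $q\in B$, then also $|y-q|\le1/12$. So $T$ is active when $\|q\|_q\ge h$.

*Counting.* Let $T$ be active. By Lemma 6(1)–(2), $T(B)$ lies in the stated domain of integration. The body $\Lambda^\top K_d(y)$ has width at least $1/24$ in every direction, so its volume is at least $1/A$ by Rogers–Shephard. Lemma 6(1) and (3) then give $\int_{T(B)}\omega\ge1/A$.

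If $q\in T(B)$, then $T$ meets the conditions of (9) with $T_0=T_q$ and $\lambda=8\sqrt d$. Each point therefore lies in at most $A$ active ellipsoids. Summing the integrals bounds the size. ∎

The factor $A$ is too large to locate the threshold uniformly in $d$. The second net costs only $C^d$, but handles one sphere of queries at a time.

**Lemma 10 (Sphere net).** Let $d/(16\rho)\le\sigma\le1$. There is a continuous net of size at most $C^d(\sigma\rho/d)^{(d-1)/2}$ such that, for every history, each $q$ with $|q|=\sigma$ has an active point with $\|q-y_i\|_q\le1/16$.

*Proof.* *Step 1 (Reference queries).* We adapt Dudley's outer-sphere construction [10]. For $|x|=3\rho$, let $q_x$ minimize $\widetilde F(q)-x\cdot q$ on $\sigma B$. The minimizer is unique and continuous in the history. Since $|m|\le2\rho$,

$$|q_x|=\sigma,\qquad x=m(q_x)+\lambda q_x,\qquad\lambda\ge\rho/\sigma.$$

Every $q$ of norm $\sigma$ arises in this way, by following the ray $m(q)+\lambda q$. For two points $x,x'$, with queries $q,q'$ and means $m,m'$,

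$$(q-q')\cdot(m-m')=(q-q')\cdot(x-x')-\tfrac{\lambda+\lambda'}2|q-q'|^2\le\frac{\sigma|x-x'|^2}{4\rho}.$$

Fix a $2\sqrt{\rho d/\sigma}$-net of the sphere $|x|=3\rho$ with at most $C^d(\sigma\rho/d)^{(d-1)/2}$ points. Each $q$ of norm $\sigma$ then has a reference query $q'$ with $(q-q')\cdot(m-m')\le d$.

*Step 2 (A body around each reference query).* Put

$$W=\{y:\Delta(y,m')\le6d\},\qquad Z=\{y:\|y-q\|_q\le1/16\}.$$

Since $m'$ is interior to $P$, the set $W$ is a convex body, continuous in the history. By Lemma 6(3),

$$\Delta(q,m')+\Delta(q',m)=\Delta(q,m)+\Delta(q',m')+(q-q')\cdot(m-m')\le5d.$$

Together with (7), this gives $Z\subset\operatorname{int}W$. Jensen's inequality gives

$$\omega(q')=\omega(q)\,\mathbb E_{\pi_q}e^{\Delta(q,k)-\Delta(q',k)}\ge e^{-5d}\omega(q),$$

because the exponent is affine in $k$.

The functional Santaló inequality [11] states that $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^d$ for convex $\phi$ when $e^{-\phi}$ has barycenter $0$. Take $\phi(k)=\Delta(q',m'+k)$, for which $\phi^*(z)\le\Delta(q'+z,m')$. It yields $\operatorname{vol}W\le C^d/\omega(q')$.

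The Bourgain–Milman inequality [12] states that $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge(c/d)^d$ for symmetric convex bodies. Apply it to $K=K_d(q)-K_d(q)$, noting that $Z=q+(d/16)K^\circ$. With Rogers–Shephard, it yields $\operatorname{vol}Z\ge C^{-d}/\omega(q)$. Hence

$$\operatorname{vol}Z\ge\beta^{-d}\operatorname{vol}W$$

for an absolute constant $\beta\ge1$. It remains to activate $C^d$ points, continuously in $W$, that meet every such $Z$.

*Step 3 (Sampling the body).* Normalize $W$ using its centroid and the positive square root of its covariance matrix. This affine change is continuous in $W$, and afterwards $B\subset W\subset(d+1)B$ [13].

Every symmetric convex body $K$ has a polytope with at most $5^d$ facets between $K$ and $2K$: use a $1/2$-net of the dual unit sphere. Thus $Z$ contains such a polytope of volume at least $v_W=(2\beta)^{-d}\operatorname{vol}W$. Applying the same fact to $W-W$ places $W$ in such a polytope inside $6dB$, of volume at most $8^d\operatorname{vol}W$.

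These polytopes have VC dimension $\nu\le C^d$. For $0<p\le1/2$, the relative sampling theorem [14] provides $O(\nu p^{-1}\log(1/p))$ points that estimate every range of probability at least $p$ to relative error $1/2$. Apply it to the uniform measure on $6dB$, with $p=v/\operatorname{vol}(6dB)$. Here $v$ ranges over the finitely many powers of two that lie in $(v_W/4,v_W)$ for some normalized $W$, so $\log(1/p)=O(d\log d)$.

We obtain fixed sets $G_v$. Each of our polytopes in $6dB$ with volume $u\ge v$ contains between $1$ and $C^du/v$ points of $G_v$. Give $y\in G_v$ a continuous weight that is positive exactly when $y\in\operatorname{int}W$ and $v_W/4<v<v_W$. One or two values of $v$ qualify. So at most $C^d$ points are active, and one of them lies in $Z$. Undo the normalization and take the union over the reference queries. ∎

### D. Encoding Bounds

**Theorem 11 (Three upper bounds).** Let $L,d\ge2$ and $\bar V=(\rho/d)^{(d-1)/2}$.

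1. If $\rho\ge d$, then $r\le C^dAV\sqrt{\min\{\rho,\log(2+L/V)\}}$.
2. If $\rho\ge d$, then $r\le C^d\,\bar V\log(2+L/\bar V)$.
3. For every $\rho>0$, $r\le Cde^{5\rho}$.

*Proof.* (1) Use Lemma 9 with $h=0$, Lemma 7 with $t_0=\lceil100d\log(2+L/V)\rceil$, and Lemma 8.

(2) Put $h=4(t_0+5)$. By Lemmas 6(5), 7 and 9, the queries with $\|q\|_q\ge h$ are covered by a net of size at most $A(V+L)e^{-t_0/(100d)}$. For this value of $A\ge1$, choose

$$t_0=\bigl\lceil100d\log\bigl(Ad^d(2+L/V)\bigr)\bigr\rceil.$$

The size is then at most $\bar V$. Since $\log A$ is bounded by a polynomial in $d$, we have $h\le C^d\log(2+L/\bar V)$.

The origin covers all $|q|\le d/(16\rho)$, by Lemma 6(2). Add it, together with the sphere nets at all radii $\sigma_i=(1+1/(8h))^{-i}\ge d/(16\rho)$, $i\ge0$. Their total size is at most $C^dh\bar V$.

Any remaining $q\in B$ has $\|q\|_q<h$. Its outward radial projection $\bar q$ to the next listed sphere satisfies $\|\bar q-q\|_q\le1/8$. Lemmas 10 and 6(1) give an active $y$ with $\|y-\bar q\|_q\le1/8$. Thus $B$ is covered, and Lemma 8 applies.

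(3) We use the tensor features familiar from attention coresets [15], [16]. On $B$, let $\Phi(x)=(\sqrt{\rho^i/i!}\,x^{\otimes i})_{i\le n}$. Choose $n$ so that $\Phi(q)\cdot\Phi(x)$ approximates $e^{\rho q\cdot x}$ within $\delta e^{-\rho}/4$. Then $|\Phi|\le e^{\rho/2}$, and the squared Lipschitz constant of $\Phi$ is at most

$$\sum_i i^2\rho^i/i!=(\rho+\rho^2)e^\rho\le e^{2\rho}.$$

By Sudakov–Fernique, $K=\operatorname{conv}\Phi(B)$ has Gaussian width $w(K)\le e^\rho\sqrt d$. The $M^*$ bound [17, Ch. 9] gives a linear map to $\mathbb R^b$ whose kernel meets $K-K$ in a set of diameter at most $Cw(K)/\sqrt b$. Apply this map to $L^{-1}\sum_j\Phi(k_j/\rho)$. Equal codes imply

$$|D-D'|/L\le Ce^{3\rho/2}\sqrt{d/b}+\delta e^{-\rho}/2.$$

Both $D/L$ and $D'/L$ are at least $e^{-\rho}$. So Lemma 1(1) applies once $b\ge Cde^{5\rho}$. ∎

## V. Matching Width Laws

**Theorem 12 (Sharp score threshold in every dimension).** Fix $\delta,\eta\in(0,1)$. There is $c_\eta=c(\delta,\eta)>0$ such that, for all $L,d\ge2$,

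$$\rho\ge(10+81a)\,\rho_*(L,d)\ \Longrightarrow\ r(L,d,\rho)\ge Ld,$$

$$\rho\le c_\eta\,\rho_*(L,d)\ \Longrightarrow\ r(L,d,\rho)\le\eta Ld.$$

Both statements also hold in the physical and one-token distances.

*Proof.* The first statement is Theorem 3. For the second it suffices to treat the relaxed distance, which dominates the others. Let $c_1\in(0,1)$ be small, and take $c_\eta\le c_1/10$.

Suppose $c_1L^{2/(d-1)}\ge1$. By monotonicity, we may increase $\rho$ to $c_1dL^{2/(d-1)}\ge d$. Then $\bar V=c_1^{(d-1)/2}L$, and Theorem 11(2) gives

$$r\le C^d\sqrt{\bar VL}\le(Cc_1^{1/8})^dL\le\eta L$$

for a suitable $c_1=c_1(\delta,\eta)$.

Otherwise $\rho\le(c_\eta/c_1)\log L\le\frac1{10}\log L$. Theorem 11(3) gives $r\le Cd\sqrt L$, which is at most $\eta Ld$ for $L\ge L_0(\delta,\eta)$. For $L<L_0$, decrease $c_\eta$ so that $\rho\le\delta/2$. Any two log-masses then differ by at most $\delta$, so $r=0$. ∎

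**Theorem 13 (Exact order in fixed dimension).** Fix $d\ge2$ and $\delta\in(0,1)$. For all $\rho\ge\rho_0(d,\delta)$ and $L\ge2$,

$$r(L,d,\rho)\asymp_{d,\delta}\min\left\{L,\ \ \rho^{\frac{d-1}2}\sqrt{\log\bigl(2+L\rho^{-\frac{d-1}2}\bigr)},\ \ \rho^{\frac d2}\right\}.$$

The physical width has the same order.

*Proof.* Combine Theorem 5, Theorem 11(1) and (1). ∎

Thus the width grows linearly in $L$ until the directions are exhausted. It then grows as the square root of a logarithm while radial layers appear, and it saturates at order $\rho^{d/2}$.

**Proposition 14 (Dimension one).** For every $\rho$, $r(L,1,\rho)\le4+2\delta^{-1}\log L$.

*Proof.* On $[0,1]$, the function $\psi(q)=\log D(q)-q\max_jk_j-\delta q$ decreases strictly from $\log L$ and stays at least $-\delta$. Store $\max_jk_j$ and the lengths of $\{\psi>i\delta\}$ for the integers $0\le i\le\delta^{-1}\log L$. Strict monotonicity makes these lengths continuous in the keys.

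If two histories have $|\psi(q)-\psi'(q)|>\delta$, some stored level lies strictly between the two values, and the corresponding lengths differ. Treat $[-1,0]$ symmetrically and apply Lemma 1(1). ∎

Consequently, width $L$ in dimension one is possible only at error $O(M\log L/L)$, whatever keys and budget are chosen.

## VI. Related Work, Novelty, and Scope

### A. Comparison with Earlier Results

| Prior work | What it proves | Relation to this paper |
|---|---|---|
| He and Yu [1] | Constant-error hidden-mass lower bound $\min\{L,d\}$; joint width $s+np$ on orthogonal axes | These become $Ld$ and $(s+np)d$ for all $d\ge2$. Theorem 12 identifies the budget needed for $Ld$. |
| Alvarez [2]; also [1, Thm. 9] | Zero-error count $L(d+d_v)$, and $Ld$ at constant output in [2] | Theorem 3 and Corollary 4(3) give these lower bounds at constant error. |
| He and Yu [18] | Streaming bit bounds on fixed key dictionaries, including nearly orthogonal ones | Here keys move freely, and each contributes $d$ coordinates. |
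| Sui, Zhang and Tang [5] | Approximation rank of order $\rho^{d/2}$ on the ball for exponentially long histories | Theorem 13 treats continuous encodings of the mass at every length. |
| Liberty, Andoni and Kleiner [15]; Cohen [16] | Coresets of size exponential in $\rho$; spherical-code lower bounds with information stored in values | Our main lower bound has constant values, and our encoders are continuous. |

The cells of Section IV are analogues of Macbeath regions. Ellipsoid nets for a single convex body appear in Abdelkader and Mount [19]. Arya, da Fonseca and Mount [20] count related coverings through volume products. The additional steps here are the exponential tail in Lemma 7, which uses the finite number of tokens, and the continuous selections of Lemmas 9 and 10.

### B. Boundaries, Open Problems, and Conclusion

**Boundaries and open problems.** The results concern one head and continuations that do not depend on its outputs. They count real coordinates and make no claim about bits or running time. Theorem 12 locates the threshold up to constants, so it does not show that the leading constant in $(1+o(1))\log L$ is optimal. Sharp dependence on $\varepsilon$ remains open. So does the part of Open Problem (i) in [1] that concerns unknown shared subspaces.

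**Conclusion.** Orthogonality is unnecessary for a constant-error hidden-mass obstruction. In every dimension $d\ge2$, one new token can force an encoder to keep as many coordinates as the whole key array. The transition occurs at a score budget of order $\min\{d,\log L\}L^{2/(d-1)}$.
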